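\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\title{Optimality of equally spaced times for the reconstruction\\ of Long Memory Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that equally spaced times are asymptotically optimal for the mean square reconstruction of fractional Brownian motion, among all sampling times and all estimators, for every Hurst parameter $H\in(1/2,1)$. This identifies the exact constant in the minimal error. Our lower bound holds for every sample size and contains an explicit penalty for unequal gaps. It follows that every nondegenerate jittered or renewal scheme is strictly less efficient than the regular grid. We also find the exact constant and an optimal design for weighted errors, and for Mat\'ern and fractional Ornstein--Uhlenbeck processes of the same smoothness.
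\end{abstract}
\textbf{Key words}: fractional Brownian motion, long memory, random times, optimal design, kriging.

\section{Introduction}

Records with long memory are often taken at irregular times, because the clock is imprecise or because observations arrive at random. Bardet and Bertrand \cite{BB} studied spectral estimation from such data. Araya et al.\ \cite{A} considered the regression $Y_{\tau_i}=a\tau_i+\Delta B^H_{\tau_i}$, $H>1/2$, at jittered and renewal times. They proved that least squares is strongly consistent, and simulated it under these two schemes and on the regular grid. Limit laws for $H=1/2$ were obtained in \cite{RTT}.

Consistency does not distinguish between the three schemes. It leaves open which sampling times retain the most of a long memory process, and whether randomness of the times has a cost. We answer both questions for a criterion that does not depend on a particular regressor.

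Let $B^H$ be fractional Brownian motion on $\R$, the centered Gaussian process with covariance
\[
R_H(x,y)=\tfrac12\left(|x|^{2H}+|y|^{2H}-|x-y|^{2H}\right).
\]
For times $0=\tau_0<\tau_1<\dots<\tau_N$, the smallest integrated mean square error with which the path can be recovered from the sample is
\begin{equation}\label{risk}
\cR(\tau)=\int_0^{\tau_N}\Var\left(B^H_x\mid B^H_{\tau_1},\dots,B^H_{\tau_N}\right)dx .
\end{equation}
This is also the total Fisher information that sampling destroys in regression. Indeed, consider the model $X_x=af(x)+B^H_x$ on $[0,\tau_N]$, with $f=\int R_H(\cdot,y)\varphi(y)dy$. The information on $a$ in the path exceeds that in the sample by $\Var(\int\varphi B^H\mid B^H_{\tau_1},\dots,B^H_{\tau_N})$. Summing over an orthonormal basis of functions $\varphi$ gives (\ref{risk}).

The asymptotic theory of designs for correlated errors began with Sacks and Ylvisaker \cite{SY}. Optimal times for reconstruction are known for processes that behave locally like Brownian motion; see Su and Cambanis \cite{SC}, M\"uller-Gronbach \cite{MG} and the book of Ritter \cite{R}. For Brownian motion itself $\cR(\tau)=\frac16\sum(\tau_i-\tau_{i-1})^2$, and the grid is optimal by convexity.

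For $H\ne1/2$ the minimal error on $[0,1]$ is known to have order $N^{-2H}$ \cite{R}. Exact constants are known when either the estimator or the design is prescribed. Seleznjev \cite{Se} found the best times for piecewise linear interpolation, and the optimal estimator on a regular grid is analyzed by Stein \cite{St} and by Blu and Unser \cite{BU}. For the related real-time problem, Cui and Chronopoulou \cite{CC} optimized up to three deterministic times numerically. To our knowledge, the constant in the minimal error over all designs had not been identified for any $H\in(0,1)$ other than $1/2$. The obstacle is that (\ref{risk}) contains the inverse of the whole covariance matrix. It is neither a sum over gaps nor a pair energy of the kind treated by Cohn and Kumar \cite{CK}.

Our main result is that, for $1/2<H<1$, every $N$ and all times with $\tau_N=1$,
\[
\cR(\tau)\ \ge\ \frac{C_H}{N^{2H}}\left(1+\frac1{100}\sum_{i=1}^N\Big(\sqrt{\tau_i-\tau_{i-1}}-\frac1{\sqrt N}\Big)^2\right),
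\]
where $C_H$, given in (\ref{const}), is the limit of $N^{2H}\cR(\tau)$ for equally spaced times.

The proof starts from two known ideas. The representation of fractional noise as a mixture of Ornstein--Uhlenbeck processes (see Carmona and Coutin \cite{CaCo}, and the related extension of Caffarelli and Silvestre \cite{CS}) makes the Cameron--Martin norm local. Transplantation, in the sense of P\'olya and Schiffer \cite{PS}, then carries the extremal functions of the grid to an arbitrary design. This alone fails when some gaps are small. We overcome that with an exact reflection identity for the energy that crosses a sampling time. It shows that the extremal functions can be cut off near a very small gap, at a cost lower than the value of the observation which that gap wastes.

Section 2 introduces the random times and the variational formula. Section 3 proves the main theorem. Section 4 applies it to random times, weighted errors and other processes. The auxiliary lemmas are proved in the appendices.

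\section{Preliminaries}

Throughout, $1/2<H<1$, and
\[
\sigma=H-\tfrac12\in(0,\tfrac12),\qquad s=2H+1=2+2\sigma\in(2,3).
\]
We write $\hat u(\xi)=\int u(x)e^{-i\omega x}dx$, where $\omega=2\pi\xi$. The process $B^H$ has spectral density $b_H|\xi|^{-s}$, with $b_H=(2\pi)^{-s}\Gamma(s)\sin(\pi H)$. We mostly work with $Z=b_H^{-1/2}B^H$, for which
\[
\E[Z_xZ_y]=\int_\R(e^{i\omega x}-1)(e^{-i\omega y}-1)|\xi|^{-s}d\xi .
\]
With $S_s(\theta)=\sum_{k\in\Z}|\theta+k|^{-s}$, put
\begin{equation}\label{const}
\Lambda=\int_0^1\left(S_s(\theta)-\frac{S_{2s}(\theta)}{S_s(\theta)}\right)d\theta,\qquad C_H=b_H\Lambda .
\end{equation}
At $H=1/2$ this formula gives the Brownian value $1/6$.

Our random times have the form
\begin{equation}\label{times}
\tau_i=(g_1+\dots+g_i)/N,\qquad 0\le i\le N,
\end{equation}
where $(g_i)_{i\in\Z}$ is positive, stationary, ergodic and independent of $B^H$, and $\E g_1=1$. There are two main examples.
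\begin{enumerate}
\item \textbf{Jittered sampling.} Here $g_i=1+\eta_i-\eta_{i-1}$, with $\eta_i$ i.i.d.\ in $(-1/2,1/2)$. The initial jittered time serves as the origin.
\item \textbf{Renewal process.} Here the $g_i$ are i.i.d.
\end{enumerate}
In \cite{A} the jitter is uniform and the renewal gaps are exponential.

We now describe conditional variances by a local energy. Let $\nu$ be the multiple of $m^{3-s}dm$ on $(0,\infty)$ for which
\begin{equation}\label{nu}
\int_0^\infty\frac{\nu(dm)}{\omega^2+m^2}=\omega^2|\xi|^{-s},
\end{equation}
and write $|h|_k^2=\int h(m)^2m^k\nu(dm)$. For a real function $F(y,m)$ and an interval $J$, set
\[
\cA_J(F)=\int_J|\partial_yF(y,\cdot)|_0^2\,dy,\qquad 
\cC_J(F)=\int_J|F(y,\cdot)|_2^2\,dy,\qquad \cE_J=\cA_J+\cC_J .
\]
We omit $J$ when $J=\R$. A \emph{field} is a measurable $F$ with $F(\cdot,m)$ in the Sobolev space $W^{1,2}(\R)$ for almost every $m$, and with finite energy $\cE(F)$. Fields form a Hilbert space $\cV$ with squared norm $\cE$. Put
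\[
u_F(x)=\int_0^\infty\int_0^xF(y,m)\,dy\,\nu(dm).
\]
By (\ref{nu}), this is the inner product of $F$ with the field $K_x$ given by
\[
\hat K_x(\xi,m)=\frac{1-e^{-i\omega x}}{i\omega(\omega^2+m^2)},
\]
and $\cE(K_x,K_y)=\E[Z_xZ_y]$. The double integral converges absolutely, since $|F|$ is also a field. For any set $S\ni0$, orthogonal projection in $\cV$ therefore gives
\begin{equation}\label{dual}
\Var(Z_x\mid Z_y,\ y\in S)=\sup\left\{2u_F(x)-\cE(F):\ F\in\cV,\ u_F=0\text{ on }S\right\}.
\end{equation}

Finally, let $\cV_0=\{F\in\cV:u_F=0\text{ on }\Z\}$, and let $F_x$ be the projection of $K_x$ on $\cV_0$. These are the extremal fields of the regular grid. They satisfy $\cE(F_x,F)=u_F(x)$ for $F\in\cV_0$, and
\[
G(x,y):=\operatorname{Cov}(Z_x,Z_y\mid Z_j,\ j\in\Z)=\cE(F_x,F_y)=u_{F_x}(y).
\]

\section{Main results}

\begin{thm}\label{main}
Let $1/2<H<1$ and $0=\tau_0<\dots<\tau_N$. Put $t_i=\tau_i-\tau_{i-1}$ and $\bar t=\tau_N/N$. Then
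\begin{equation}\label{ineq}
\cR(\tau)\ \ge\ C_H\,\bar t^{\;2H+1}\sum_{i=1}^N\left[1+\frac1{100}\Big(\sqrt{t_i/\bar t}-1\Big)^2\right].
\end{equation}
For $\tau_i=i/N$ we have $N^{2H}\cR(\tau)\to C_H$. Consequently
\[
\lim_{N\to\infty}N^{2H}\inf_{\tau_1,\dots,\tau_N\in[0,1]}\int_0^1\Var\left(B^H_x\mid B^H_{\tau_1},\dots,B^H_{\tau_N}\right)dx=C_H,
\]
and every asymptotically optimal sequence of designs with $\tau_N=1$ satisfies $\sum_i|t_i-1/N|\to0$.
\end{thm}

\begin{rem}
Only the covariance enters the proof. The theorem thus holds, with best linear estimators in place of conditional expectations, for the Rosenblatt and the other Hermite processes. The number $1/100$ is not optimized. The case $H<1/2$ is not covered.
\end{rem}

\begin{proof}
We use two lemmas, proved in Appendices \ref{app1} and \ref{app2}. The first describes how the energy of the fields $F_x$ is distributed along the line. Define
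\begin{equation}\label{delta}
\delta=\frac1{4\Lambda}\left((2^s+1)\frac{\zeta(2s)}{\zeta(s)}-2\zeta(s)\right).
\end{equation}

\begin{lem}\label{grid}
We have $\int_0^1G(x,x)dx=\Lambda$. For every integer $j$, with $I_j=(j-1,j)$,
\begin{gather}
\int_\R\cA_{I_j}(F_x)\,dx=\sigma\Lambda,\qquad \int_\R\cC_{I_j}(F_x)\,dx=(1-\sigma)\Lambda,\label{split}\\
\int_{-\infty}^j\cE_{(j,\infty)}(F_x)\,dx=\frac{\delta\Lambda}2,\label{leak}\\
\int_{-\infty}^j|F_x(j,\cdot)|_1^2\,dx\le\frac{\delta\Lambda}2,\qquad 
4\int_{-\infty}^j|F_x(j,\cdot)|_0^2\,dx\le0.7\,\sigma\Lambda .\label{trace}
\end{gather}
The same holds with left and right exchanged.
\end{lem}

The second gives a bound that is valid whatever is observed outside a gap. Define
\[
\Lambda_0=\frac{(2\pi)^s\,\Gamma(s)^2}{(s-1)\,\Gamma(s/2)^2\,\Gamma(2s)},\qquad \kappa=\frac{\Lambda_0}{\Lambda}.
\]

\begin{lem}\label{crude}
For every $t>0$,
\begin{equation}\label{one}
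\int_0^t\Var\left(Z_x\mid Z_y,\ y\notin(0,t)\right)dx\ \ge\ \kappa\Lambda t^s .
\end{equation}
Moreover,
\begin{equation}\label{num}
\frac34\le\kappa\le1,\qquad 0\le\delta\le\kappa\,\frac{1+10\sigma}{24}.
\end{equation}
\end{lem}

Take any $0=\tau_0<\dots<\tau_n$, with gaps $t_1,\dots,t_n$. Let $V(x)$ be the variance of $Z_x$ given the sample and the entire path outside $(0,\tau_n)$. We shall prove
\begin{equation}\label{core}
\frac1\Lambda\int_0^{\tau_n}V(x)\,dx\ \ge\ \sum_{j=1}^nL(t_j)-2,\qquad 
L(t):=1+s(t-1)+\frac{(\sqrt t-1)^2}{100}.
\end{equation}

\medskip\noindent\textbf{Classification of the gaps.}
A gap of length $t$ is \emph{tiny} if $t<0.17\kappa$, \emph{short} if $0.17\kappa\le t<0.64$, and \emph{long} if $t\ge0.64$. Add two fictitious tiny gaps, numbered $0$ and $n+1$. A \emph{barrier} is a maximal run of consecutive gaps that are not long, provided it contains a tiny gap. A \emph{border} is a long gap adjacent to a barrier. A gap is \emph{active} if it is neither a border nor part of a barrier.

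Active gaps are short or long, and none is adjacent to a barrier. So each maximal block of active gaps has a border on each side. Each border is adjacent to at most one such block, since it has a barrier on one side. If $k$ of the $n$ real gaps are tiny, there are at most $2k+2$ borders.

\medskip\noindent\textbf{The test fields.}
On the gaps that are not active we bound $\int V$ by (\ref{one}). On the active gaps we use (\ref{dual}).

Let $\psi$ be the piecewise linear map with $\psi(j)=\tau_j$. Let gap $i$ be active and let $x\in I_i$. Put $\lambda=1$ if this gap is long, and $\lambda=t_i$ if it is short. On the active block containing gap $i$, define
\[
\Phi_x(\psi(y),m)=\lambda^{5/2}F_x(y,\lambda m).
\]
The change $h(m)\mapsto\lambda^{5/2}h(\lambda m)$ multiplies $\int h\,d\nu$ by $\lambda^{s-3/2}$. It multiplies $|h|_q^2$ by $\lambda^{s+1-q}$, which is at most $1$ for $q=0,1,2$.

In Appendix \ref{app3} we exhibit functions $\chi_{t,m}$ on $[0,t]$ with
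\begin{equation}\label{cut}
\chi_{t,m}(0)=1,\quad \chi_{t,m}(t)=0,\quad \int_0^t\chi_{t,m}=0,\quad 
\int_0^t\left((\chi_{t,m}')^2+m^2\chi_{t,m}^2\right)\le m+\frac4t .
\end{equation}
If gap $j$ is the right border of the block, put $\Phi_x(\tau_{j-1}+y,m)=\Phi_x(\tau_{j-1},m)\chi_{t_j,m}(y)$ for $0\le y\le t_j$. Proceed symmetrically on the left border, and put $\Phi_x=0$ elsewhere. The energy bounds below show that $\Phi_x$ is a field.

The increment of $u_{\Phi_x}$ across each gap is zero. On the block this holds because $F_x\in\cV_0$ and $\psi$ is affine on each $I_j$. On the borders it follows from (\ref{cut}). Hence $u_{\Phi_x}$ vanishes at all sampling times and outside $(0,\tau_n)$. Also $u_{\Phi_x}(\psi(x))=t_i\lambda^{s-3/2}G(x,x)$. Apply (\ref{dual}) at $\psi(x)$ to the field $t_i^{-1/2}\Phi_x$, multiply by $t_i$, and integrate over $I_i$:
\begin{equation}\label{test}
\int_{\tau_{i-1}}^{\tau_i}V\ \ge\ 2\lambda^{s-3/2}t_i^{3/2}\Lambda-\int_{I_i}\cE(\Phi_x)\,dx .
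\end{equation}

\medskip\noindent\textbf{The energy in each gap.}
We sum (\ref{test}) over the active $i$, and assign each part of the energy to the gap in which it lies. The energy of $\Phi_x$ in a gap $j$ of its block is
\begin{equation}\label{col}
\lambda^{s+1}t_j^{-1}\cA_{I_j}(F_x)+\lambda^{s-1}t_j\,\cC_{I_j}(F_x).
\end{equation}

\emph{Long active gap.} By (\ref{split}) and $\lambda\le1$, the total energy in gap $j$ is at most $\Lambda(\sigma/t_j+(1-\sigma)t_j)$.

\emph{Short active gap.} Let $\varepsilon\Lambda=\int_{x\notin I_j}\cE_{I_j}(F_x)dx$. By (\ref{leak}) and its mirror image, $\varepsilon\le\delta$. For $x\in I_j$ we have $\lambda=t_j$, so (\ref{col}) equals $t_j^s\cE_{I_j}(F_x)$. For other $x$ it is at most $\cE_{I_j}(F_x)/t_j$. The total energy in gap $j$ is thus at most $\Lambda((1-\varepsilon)t_j^s+\varepsilon/t_j)$.

\emph{Border.} Energy enters from one side only. By (\ref{cut}) and (\ref{trace}), its total is at most $\Lambda(\delta/2+0.7\sigma/t_j)$.

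Barriers contain no energy. We conclude that $\Lambda^{-1}\int_0^{\tau_n}V\ge\sum_jP_j$, where, writing $t=t_j$,
\begin{equation}\label{P}
P_j=\begin{cases}
2t^{3/2}-\sigma/t-(1-\sigma)t&\text{for a long active gap},\\
t^s-\delta(1/t-t^s)&\text{for a short active gap},\\
\kappa t^s-\delta/2-0.7\sigma/t&\text{for a border},\\
\kappa t^s&\text{for a gap in a barrier}.
\end{cases}
\end{equation}
Each term now involves a single gap length. Put $\beta=s-1-0.17\kappa s-0.01\in(0,2)$. In Appendix \ref{app3} we deduce from (\ref{num}) that
\begin{equation}\label{surplus}
P_j-L(t_j)\ \ge\ \begin{cases}
\beta&\text{for a tiny gap},\\
-\beta/2&\text{for a border},\\
0&\text{for every other gap}.
\end{cases}
\end{equation}
Hence $\sum_j(P_j-L(t_j))\ge k\beta-(2k+2)\beta/2\ge-2$, which proves (\ref{core}).

\medskip\noindent\textbf{Conclusion.}
By self-similarity we may assume $\bar t=1$ in (\ref{ineq}). Place $M$ copies of the design end to end. By stationarity of the increments, the integral of $V$ over each copy is at most $\cR(\tau)/b_H$. So (\ref{core}) gives
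\[
M\,\cR(\tau)/C_H\ \ge\ M\sum_{i=1}^NL(t_i)-2 .
\]
Letting $M\to\infty$ and using $\sum(t_i-1)=0$, we obtain (\ref{ineq}).

For the grid, martingale convergence and dominated convergence give
\begin{equation}\label{finite}
\Lambda^{(M)}:=\int_0^1\Var(Z_x\mid Z_j,\ |j|\le M)\,dx\ \downarrow\ \Lambda .
\end{equation}
If $\tau_i=i/N$, all but $2M$ of the gaps contribute at most $b_H\Lambda^{(M)}N^{-s}$ each, and the others at most $N^{-s}$ each. Thus $\limsup N^{2H}\cR(\tau)\le C_H$. The limit of the infimum follows by adding the time $1$ to an arbitrary design. The last assertion follows from (\ref{ineq}) and the Cauchy--Schwarz inequality.
\end{proof}

\section{Random times and weighted errors}

We first compare random times with the grid. We also allow \emph{sequential} schemes. In these, times in $[0,1]$ are chosen one after another, in any order. Each time, and the decision to stop, is a measurable function of the earlier observations and of randomness independent of $B^H$. Level crossing times are not of this kind, since they require the path to be watched continuously.

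\begin{thm}\label{random}
Let $1/2<H<1$.
\begin{enumerate}
\item[(a)] Let $\tau$ be given by (\ref{times}), with $\E g_1^{2H+1}<\infty$. There is a constant $\rho$ such that
\[
N^{2H}\cR(\tau)\xrightarrow[N\to\infty]{a.s.}\rho\,C_H,\qquad 
\rho\ge\max\left\{1+\frac{\E(\sqrt{g_1}-1)^2}{100},\ \frac34\,\E g_1^{2H+1}\right\}.
\]
If $\E g_1^{2H+1}=\infty$, the limit is infinite. So the limit equals $C_H$ only for the regular grid. For exponential gaps, $\rho\ge\frac34\Gamma(2H+2)>\frac32$.
\item[(b)] For every sequential scheme with a random number $N$ of observations, and every estimator $\widehat B$ based on it,
\[
\E\int_0^1(B^H_x-\widehat B_x)^2dx\ \ge\ C_H\,(\E N+1)^{-2H}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Multiply all times by $N$. Let $r_i^{(M)}$ be the integrated conditional variance of $B^H$, measured from the left end of gap $i$, over that gap, given the increments over the gaps $i-M,\dots,i+M$. For each $M\le\infty$ this sequence is stationary and ergodic. Also $g_i^s\ge r_i^{(M)}\downarrow r_i^{(\infty)}$.

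The quantity $N^{2H}\cR(\tau)$ is an average of $N$ terms. The $i$th lies between $r_i^{(\infty)}$ and $g_i^s$, and is at most $r_i^{(M)}$ if $M<i\le N-M$. By the ergodic theorem and dominated convergence, the average tends to $\E r_1^{(\infty)}$. The lower bounds, and the case of an infinite moment, follow from (\ref{ineq}) and Lemma \ref{crude}.

(b) By induction on $n$, the conditional law of $B^H$ given the independent randomness and the first $n$ observations is the Gaussian law obtained by treating the chosen times as fixed. This is a standard argument; see \cite{W}. The event $\{N=n\}$ is determined by these data. By Theorem \ref{main}, after adding the time $1$, the conditional risk is at least $C_H(N+1)^{-2H}$. Jensen's inequality completes the proof.
\end{proof}

Now let $X$ be a centered Gaussian process that is stationary, or has stationary increments and $X_0=0$. Assume that it has a spectral density $p$ such that $1/p$ is locally bounded and
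\[
|\xi|^{2H+1}p(\xi)\to b\in(0,\infty)\qquad\text{as }|\xi|\to\infty .
\]
Examples are $B^H$, the stationary fractional Ornstein--Uhlenbeck process, and the Mat\'ern process of smoothness $H$.

\begin{thm}\label{weight}
Let $1/2<H<1$ and let $w$ be positive and continuous on $[0,1]$. Then
\[
\lim_{N\to\infty}N^{2H}\inf_{\tau_1,\dots,\tau_N\in[0,1]}\int_0^1w(x)\Var(X_x\mid X_{\tau_1},\dots,X_{\tau_N})\,dx
=b\Lambda\left(\int_0^1w^{1/(2H+1)}\right)^{2H+1}.
\]
The limit is attained by the quantiles of order $i/N$ of the density $h$ proportional to $w^{1/(2H+1)}$.
\end{thm}

\begin{proof}
\textbf{Lower bound.} Fix $\epsilon>0$. Split $[0,1]$ into $K$ equal intervals $J_k$ and add their endpoints to the design. If $J_k$ contains $n_k$ gaps, then $\sum n_k\le N+K$. Let $V_k$ be the conditional variance of $Z$ given the sample and the path outside the interior of $J_k$.

Suppose that $u=u_F$ vanishes on the design and outside $J_k$. By (\ref{nu}) and Cauchy--Schwarz, $\int|\xi|^s|\hat u|^2\le\cE(F)$. By the inequalities of Wirtinger and Jensen, $\int|\hat u|^2\le(2/K)^s\int|\xi|^s|\hat u|^2$. Since $b/p\le(1+\epsilon/2)|\xi|^s+C_\epsilon$, for large $K$ we get
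\[
\int|\hat u|^2/p\ \le\ (1+\epsilon)\,\cE(F)/b .
\]
Write the error of the best estimator of $X_x$ as $\int X\,d\mu$, where $\mu$ is the unit mass at $x$ plus a measure on the design. If $X_0=0$, choose the mass at $0$ so that $\mu$ has total mass zero. Then
\[
u(x)^2=\Big(\int u\,d\mu\Big)^2\le\int|\hat\mu|^2p\cdot\int|\hat u|^2/p .
\]
By (\ref{dual}), the conditional variance of $X_x$ is therefore at least $bV_k(x)/(1+\epsilon)$ on $J_k$.

Let $w_k=\min_{J_k}w$ and $W=K^{-1}\sum w_k^{1/s}$. Apply (\ref{core}) on $J_k$ with the unit of length $\ell_k=Ww_k^{-1/s}/N$. This gives
\[
\sum_kw_k\int_{J_k}V_k\ \ge\ \Lambda\sum_kw_k\ell_k^s\left(\frac{s}{K\ell_k}-(s-1)n_k-2\right)\ \ge\ \Lambda\frac{W^s}{N^s}\big(N-(s+1)K\big).
\]
Let $N\to\infty$, then $K\to\infty$, then $\epsilon\to0$.

\textbf{Upper bound.} For the quantile design, $N(\tau_{i+j}-\tau_i)-j/h(\tau_i)\to0$ uniformly in $i$ and $|j|\le M$. The assumption on $p$ gives $N^{2H}\E(X_{x/N}-X_0)^2\to b\,\E Z_x^2$ locally uniformly in $x$, since bounded frequencies contribute $O(N^{2H-2})$.

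In each gap away from the endpoints, apply the coefficients of the estimator in (\ref{finite}) to the neighboring increments of $X$. The error variance is a finite combination of variances of increments, with bounded coefficients. The remaining $O(M)$ gaps contribute $O(MN^{-s})$. So the upper limit is at most $b\Lambda^{(M)}\int wh^{1-s}=b\Lambda^{(M)}(\int w^{1/s})^s$. Let $M\to\infty$.
\end{proof}

\section{Appendix: Proof of Lemma \ref{grid}}\label{app1}

\begin{proof}
Let $\check F(y,m)=F(-y,m)$. This reflection and the integer translations are isometries of $\cV_0$. Hence $F_{x+1}(y,m)=F_x(y-1,m)$ and $F_{-x}=-\check F_x$. It therefore suffices to treat one value of $j$ and one of the two orientations.

\medskip\noindent\textbf{The covariance $G$.}
In $L^2(|\xi|^{-s}d\xi)$, the functions $e^{i\omega j}-1$, $j\in\Z$, span the subspace of $1$-periodic functions. This is because trigonometric polynomials are dense in $L^2$ of the finite measure $|e^{2\pi i\theta}-1|^2S_s(\theta)d\theta$. The projection on this subspace averages over each set $\theta+\Z$ with weights $f_k/S_s$, where $f_k=|\theta+k|^{-s}$. Thus
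\begin{equation}\label{G}
G(x,y)=\int_{-1/4}^{3/4}\sum_{k,l}\gamma_{kl}(\theta)\,e^{2\pi i[(\theta+k)x-(\theta+l)y]}d\theta,\qquad 
\gamma_{kl}=f_k\mathbf 1_{k=l}-\frac{f_kf_l}{S_s}.
\end{equation}
Any interval of length one may be used here. On the one chosen, each $\gamma_{kl}$ extends continuously to $\theta=0$, and $\sum_{k,l}\sup|\gamma_{kl}|<\infty$. For the terms containing $f_0$, this follows from $0\le\gamma_{00}\le\sum_{k\ne0}f_k$ and $|\gamma_{0l}|\le f_l$, $l\neq0$. Integrating (\ref{G}) along the diagonal gives $\int_0^1G(x,x)dx=\Lambda$.

\medskip\noindent\textbf{Proof of (\ref{split}).}
The field $F_x$ lies in the closed span of the $K_y$. So $\hat F_x=q(\xi)/(\omega^2+m^2)$ for some function $q$. Differentiating (\ref{nu}) with respect to $\omega^2$ gives $\int(\omega^2+m^2)^{-2}d\nu=\sigma|\xi|^{-s}$. Hence
\begin{equation}\label{vir}
\cE(F_x)=\int\omega^2|\xi|^{-s}|q|^2,\qquad \cA(F_x)=\sigma\cE(F_x),\qquad 
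\int_\R|F_x(y,\cdot)|_0^2\,dy=\sigma\int|\xi|^{-s}|q|^2 .
\end{equation}
By translation, $\int_\R\cA_{I_j}(F_x)dx=\int_0^1\cA(F_x)dx=\sigma\Lambda$. The same argument applies to $\cC$.

\medskip\noindent\textbf{The reflection identity.}
Let $x>0$, and put $F^*(y,m)=F_x(-|y|,m)$. Both $F^*$ and $\check F_x$ belong to $\cV_0$, and $u_{F^*}(x)=u_{\check F_x}(x)=-G(x,-x)$. Taking inner products with $F_x$ gives
\[
\cE_{(-\infty,0)}(F_x)+\cE_{(0,\infty)}(F_x,\check F_x)=-G(x,-x)=2\,\cE_{(0,\infty)}(F_x,\check F_x).
\]
Therefore
\begin{equation}\label{refl}
\cE_{(-\infty,0)}(F_x)=-\tfrac12G(x,-x).
\end{equation}
In particular, $G(x,-x)\le0$. Multiply $G(x,-x)$ by $e^{-\pi\epsilon^2x^2}$, integrate over $\R$, and let $\epsilon\to0$. In (\ref{G}) this produces an approximate identity in the variable $2\theta+k+l$. By monotone convergence,
\[
\int_\R G(x,-x)\,dx=\frac12\sum_k\gamma_{k,-k}(0)+\frac12\sum_k\gamma_{k,-1-k}(\tfrac12)
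=\frac12\left(2\zeta(s)-\frac{S_{2s}(1/2)}{S_s(1/2)}\right).
\]
Here we used $\gamma_{00}(0)=2\zeta(s)$ and $\gamma_{k,-k}(0)=0$ for $k\ne0$. Since $S_s(1/2)=2(2^s-1)\zeta(s)$, the right side equals $-2\delta\Lambda$. Together with (\ref{refl}), this proves (\ref{leak}).

\medskip\noindent\textbf{Proof of (\ref{trace}).}
The first bound follows from (\ref{leak}) and the inequality $mf(j)^2\le\int_j^\infty(f'^2+m^2f^2)$.

For the second, let $u=u_{F_x}$. Splitting $u'=\int F_x\,d\nu$ at $m=1$ writes it as a function in $L^2$ plus a function whose derivative is in $L^2$. Since $u'$ has mean zero on each $I_j$, Poincar\'e's inequality gives $u'\in L^2$. As $u=0$ on $\Z$, Wirtinger's inequality gives $\pi^2\int|\hat u|^2\le\int\omega^2|\hat u|^2$.

Both $\omega^2$ and $\omega^{-2}|\xi|^s$ increase with $|\xi|$. Chebyshev's association inequality for the measure $|\hat u|^2d\xi$ thus yields
\[
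\int|\xi|^s|\hat u|^2\ \ge\ \pi^2\int\omega^{-2}|\xi|^s|\hat u|^2 .
\]
By (\ref{nu}), $|\hat u|=|\omega||\xi|^{-s}|q|$. So (\ref{vir}) gives $\int_\R|F_x(y,\cdot)|_0^2dy\le\sigma\cE(F_x)/\pi^2$. By translation,
\[
\int_\R\int_0^1|F_x(y,\cdot)|_0^2\,dy\,dx\le\sigma\Lambda/\pi^2 .
\]
Minimizing over $f$ with $f(0)$ fixed shows that $\int_0^{1/2}(f'^2+\pi^2f^2)\ge\pi\tanh(\pi/2)f(0)^2$. Hence
\[
f(0)^2+f(1)^2\le\frac{\coth(\pi/2)}{\pi}\int_0^1(f'^2+\pi^2f^2).
\]
Apply this to $F_x(\cdot,m)$ and integrate in $m$ and $x$. By the two symmetries, the left side becomes $4\int_{-\infty}^0|F_x(0,\cdot)|_0^2dx$. The right side is at most $\frac2\pi\coth(\pi/2)\,\sigma\Lambda<0.7\,\sigma\Lambda$.
\end{proof}

\section{Appendix: Proof of Lemma \ref{crude}}\label{app2}

\begin{proof}
\textbf{Proof of (\ref{one}).} By self-similarity, take $t=1$. The representation of Mandelbrot and Van Ness \cite{MVN} reads
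\[
Z_x=\frac{(2\pi)^{s/2}}{\Gamma(s/2)}\int_\R\left((x-y)_+^\sigma-(-y)_+^\sigma\right)dW_y .
\]
Conditioning on the increments of $W$ up to time $1$, we get, for $z>1$,
\[
\Var(Z_z\mid Z_y,\ y\le1)\ge c\,(z-1)^{2H},\qquad c=\frac{(2\pi)^s}{(s-1)\Gamma(s/2)^2}.
\]
The process $|y|^{2H}Z_{1/y}$ has the same covariance as $Z$, and $y\mapsto1/y$ maps the nonzero points outside $(0,1)$ into $(-\infty,1]$. So for $0<x<1$,
\[
\Var(Z_x\mid Z_y,\ y\notin(0,1))\ \ge\ c\,x^{4H}(1/x-1)^{2H}=c\,(x(1-x))^{s-1}.
\]
The integral of the right side is $\Lambda_0$. This proves (\ref{one}). It also gives $\kappa\le1$, since no integer lies in $(0,1)$.

\medskip\noindent\textbf{A lower bound for $\Lambda_0$.}
Put $r=3-s\in(0,1)$. By the duplication formula,
\[
\Lambda_0=\frac{2^sD(s)}{s-1},\qquad D(s)=(4\pi)^{s-1}\frac{\Gamma((s+1)/2)^2}{\Gamma(2s)} .
\]
Comparing sums with integrals,
\[
(\log D)''=\frac12\sum_{k\ge0}\Big(k+\frac{s+1}2\Big)^{-2}-4\sum_{k\ge0}(k+2s)^{-2}\le\frac1s-\frac2s<0 .
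\]
Since $D(2)=\pi^2/6$ and $D(3)=2\pi^2/15$, and since $(5/8)^r\ge1-r/2$, we obtain
\begin{equation}\label{D}
D(s)\ge\frac{2\pi^2}{15}\Big(\frac54\Big)^r,\qquad 
\Lambda_0\ge\frac{16\pi^2}{15}\,\frac{(5/8)^r}{2-r}\ge\frac{8\pi^2}{15}>5.26 .
\end{equation}

\medskip\noindent\textbf{The bound on $\kappa$.}
For $0<\theta<1/2$, put $U=\sum_{k\ne0}f_k\ge f_{-1}$. Then
\[
S_s-\frac{S_{2s}}{S_s}=2U-\frac{U^2+\sum_{k\ne0}f_k^2}{f_0+U}\ \le\ 2U-\frac{2f_{-1}^2}{f_0+f_{-1}},
\]
because $(U^2+f_{-1}^2)/(f_0+U)$ increases in $U\ge f_{-1}$. Integrate, and substitute $v=\theta/(1-\theta)$ in the last term:
\[
\Lambda\le\frac{2^{s+1}}{s-1}-4\int_0^1\frac{v^s(1+v)^{s-2}}{1+v^s}\,dv
\le\frac{2^{s+1}}{s-1}-2^{s-1}\int_0^1\frac{v^3(1+v)}{1+v^3}\,dv .
\]
The last integral equals $\frac32-\frac{2\pi}{3\sqrt3}>\frac14$. So $\Lambda\le\frac{2^s}{s-1}\cdot\frac{14+r}8$. By (\ref{D}) and $(5/4)^r\ge1+r/5$,
\[
\kappa\ge\frac{8D(s)}{14+r}\ge\frac{8\pi^2}{105}>\frac34 .
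\]

\medskip\noindent\textbf{The bound on $\delta$.}
We have $\delta\ge0$ by (\ref{leak}). Euler's product over the primes gives
\[
Q(s):=(2^s+1)\frac{\zeta(2s)}{\zeta(s)}=2^s\prod_{p\ge3}(1+p^{-s})^{-1}.
\]
On $[2,3]$,
\[
(\log Q)'\ge\log2+\frac{\log3}{28}+\frac{\log5}{126}+\frac{\log7}{344}>0.75,\qquad 
-\zeta'\ge\sum_{k=2}^6\frac{\log k}{k^3}>0.17 .
\]
From $\zeta(3)=1.20205\ldots$ and $\zeta(6)=1.01734\ldots$ we get $Q(3)<7.618$. Hence
\[
4\delta\Lambda\ \le\ 7.618\,e^{-0.75r}-2.404-0.34r\ \le\ 5.26\left(1-\frac{5r}6\right).
\]
The middle expression is convex in $r$, so the second inequality needs checking only at $r=0$ and $r=1$. There it follows from $5.214<5.26$ and $0.855<0.876$. Since $6-5r=1+10\sigma$, (\ref{D}) gives $\delta\le\kappa(1+10\sigma)/24$.
\end{proof}

\section{Appendix: Elementary estimates}\label{app3}

\noindent\textbf{Proof of (\ref{cut}).}
By scaling, take $t=1$, and shift the interval to $[-1/2,1/2]$. With $z=m/2$, put
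\[
\chi(y)=\frac12\cdot\frac{z\cosh(my)-\sinh z}{z\cosh z-\sinh z}-\frac12\cdot\frac{\sinh(my)}{\sinh z}.
\]
This function has the required boundary values and mean zero. Its even and odd parts are orthogonal in energy. Integration by parts gives
\[
\int(\chi'^2+m^2\chi^2)=z\coth z+\frac z{\coth z-1/z}\le(z+1)+(z+3)=m+4 .
\]
The bound on the second term is equivalent to $e^m(m-3)+m^2/2+2m+3\ge0$. The left side of this inequality equals $\sum_{k\ge4}(k-3)m^k/k!$.

\medskip\noindent\textbf{Proof of (\ref{surplus}).}
Write $t=t_j$. We shall use
\begin{equation}\label{pow}
t^s\ge t^2(1+2\sigma\log t)\ge t^2+2\sigma(t^2-t).
\end{equation}

\emph{Long active gaps.} With $z=\sqrt t\ge0.8$,
\[
P_j-1-s(t-1)=(z-1)^2\left(2z+1-\sigma(1+1/z)^2\right).
\]
The last factor is at least $2.6-\frac12(2.25)^2>0.06$.

\emph{Short active gaps.} Let $\phi_s(t)=t^s-1-s(t-1)$. Comparing second derivatives gives $\phi_s\ge\frac{s(s-1)}6\phi_3$ on $(0,1]$. Also $s(s-1)-(1+10\sigma)=(1-2\sigma)^2\ge0$. So (\ref{num}) gives
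\[
P_j-1-s(t-1)\ \ge\ \frac{s(s-1)}6\left(\phi_3(t)-\frac\kappa4\Big(\frac1t-t^3\Big)\right)
=\frac{s(s-1)}6\,\phi_3(t)\left(1-\frac{\kappa\,T(t)}t\right),
\]
where $\phi_3(t)=(1-t)^2(2+t)$ and
\[
T(t)=\frac{(1+t)(1+t^2)}{4(1-t)(2+t)} .
\]
The polynomial $3.96\,t(1-t)(2+t)-(1+t)(1+t^2)$ is concave for $t>0$, and it is positive at $0.17$ and at $0.64$. Thus $T(t)\le0.99t$ between these points. For $0.17\kappa\le t\le0.17$, monotonicity of $T$ gives $\kappa T(t)\le tT(0.17)/0.17\le0.99t$. In both cases $1-\kappa T(t)/t\ge0.01$. Finally, $s(s-1)/6\ge1/3$, and $\phi_3(t)\ge3(\sqrt t-1)^2$ because $t>1/9$. Hence $P_j\ge L(t)$.

\emph{Short gaps in a barrier.} By (\ref{pow}) and $\kappa\ge3/4$, for $t\le0.64$,
\[
P_j-1-s(t-1)\ge\tfrac34t^2-2t+1+2\sigma(1-t)(1-\tfrac34t)\ge0.027 .
\]
This exceeds $(\sqrt t-1)^2/100$.

\emph{Tiny gaps.} Here $P_j-L(t)\ge s-1-st-0.01\ge\beta$.

\emph{Borders.} Here $t\ge0.64$. By (\ref{num}), (\ref{pow}) and $(\sqrt t-1)^2\le(t-1)^2$, the quantity $P_j-L(t)+\beta/2$ is at least
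\[
\kappa\left(t^2+2\sigma(t^2-t)-\frac{1+10\sigma}{48}-0.085s\right)-st+\frac32(s-1)-\frac{0.7\sigma}t-\frac{(t-1)^2}{100}-0.005 .
\]
With $s=2+2\sigma$, this is affine in $\sigma$ and in $\kappa$ separately. It is therefore enough to check the four corners of $[0,\frac12]\times[\frac34,1]$.
\begin{center}
\begin{tabular}{c|l}
$(\sigma,\kappa)$ & lower bound\\ \hline
$(0,3/4)$ & $0.74t^2-1.98t+1.34$\\
$(0,1)$ & $0.99(t-1)^2+0.3$\\
$(1/2,1)$ & $1.99(t-1)^2+0.615-0.35/t$\\
$(1/2,3/4)$ & $1.49t^2-3.73t+2.7-0.35/t$
\end{tabular}
\end{center}
The first has negative discriminant, and the second is positive. The third is positive because $0.35/t<0.55$. In the fourth, the quadratic part always exceeds $0.36$, which settles $t\ge1$. For $0.64\le t\le1$, the quadratic part is at least its tangent $0.46+0.75(1-t)$, while $0.35/t\le0.35+0.55(1-t)$. This proves (\ref{surplus}).\hfill$\square$

\end{document}
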